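\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\eps{\varepsilon}
\def\E{\mathbb{E}}
\def\wp{\operatorname{wp}}
\def\Var{\operatorname{Var}}

\title{How Robust Is a Random Draw\\ in a Balanced Knockout Tournament?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee, Ibsen-Jensen and Tkadlec showed that in a knockout tournament with $N$ players, errors of size $\eps$ in the pairwise winning probabilities can cost the predicted winner $(N-1)\eps$ to first order. In their example every match is crucial, meaning that reversing it changes the winner. The example uses one special draw, and we ask what happens when the draw is uniformly random.
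First, for every comparison matrix and every $\eps>0$, we show that the worst-case drops of all players have expected sum $O(\eps N^{0.724})$, even if the errors depend on the draw. The exponent cannot be lowered below $\log_2(3/2)\approx0.585$; we do not close this gap.
Second, we obtain sharp exponents for deterministic tournaments in which every player beats $N/2$ or $N/2-1$ others. Up to polylogarithmic factors, their expected number of crucial matches lies between $N^{\log_2(4/3)}$ and $N^{\log_2(3/2)}$, and both bounds are attained for infinitely many $N$. Within this class, the larger exponent occurs exactly for quasirandom tournaments.
\end{abstract}

\section{Introduction}

\smallskip\noindent{\em Knockout tournaments and draws.}
In a balanced knockout tournament (BKT), a draw places $N=2^n$ players on the leaves of a complete binary tree. Each internal node is a match between the winners of its two subtrees. A comparison matrix $P$ records the probability $P_{ij}$ that $i$ beats $j$.

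\smallskip\noindent{\em Previous results.}
Chatterjee, Ibsen-Jensen and Tkadlec~\cite{CIT} measured the robustness of a draw by its {\em drop}, the most that a player's chance of winning can fall when the entries of $P$ move by up to $\eps$. For a deterministic matrix, they showed that the winner's drop is, to first order, $\eps$ times the number of {\em crucial} matches, those whose reversal alone changes the winner. This number is at least $n$, and they constructed a matrix and a draw for which it is $N-1$.

\smallskip\noindent{\em The random draw question.}
In that construction the matrix is fitted to the draw. Many competitions draw by lot, which rules out such fitting. This does not obviously help, since a matrix with many cycles might make most draws fragile at once. We therefore ask whether some matrix keeps a constant fraction of the matches crucial under a random draw. We also ask which fields of evenly matched players are the most and the least fragile.

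\smallskip\noindent{\em Our results.}
\begin{enumerate}
\item {\em General bound.} For every comparison matrix and every $\eps>0$, the drops of all players under a uniformly random draw have expected sum $O(\eps N^{0.724})$ (Theorem~\ref{thm:general}). The bound is on the exact drop, including all higher-order terms in $\eps$. A simple example shows that no exponent below $\log_2(3/2)\approx0.585$ is possible.
\item {\em Sharp exponents.} Suppose that $P$ is deterministic and every player beats $N/2$ or $N/2-1$ others. Up to polylogarithmic factors, the expected number of crucial matches is between $N^{\log_2(4/3)}$ and $N^{\log_2(3/2)}$. A rock--paper--scissors tournament attains the lower bound for odd $n$. Among these matrices, the upper exponent characterizes the quasirandom ones (Theorem~\ref{thm:regular}).
\item {\em Consequences.} If $\eps=o(N^{-0.724})$, then for almost all draws no $\eps$-perturbation moves the distribution of the winner by more than $o(1)$ in total variation (Corollary~\ref{cor:most}).
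\end{enumerate}

\smallskip\noindent{\em Significance.}
An organizer who knows nothing about the players can improve the worst-case sensitivity by a polynomial factor simply by drawing lots. For evenly matched deterministic players, however, a random draw always has polynomially many crucial matches on average.

\subsection{Related Work}
The closest work is~\cite{CIT}, which introduced drops and crucial matches and studied them for given or optimized draws. Efremenko, Molter and Zehavi~\cite{EMZ} protect a player who beats everyone against reversed matches by enlarging the tree. Random draws have been studied with regard to the score of the winner~\cite{Hulett} and to collusion by two players~\cite{SSW}. Trees with independent random leaves, which we use as an intermediate model, were analysed in~\cite{FPS}.

Our proofs borrow several ideas. We follow a random set backwards in time, much as in the method of evolving sets~\cite{MP}. Concave potentials were used to bound amplification by Boolean formulas in~\cite{Boppana}, and powers of $t(1-t)$ serve as potentials for polar codes~\cite{HAU}. Lemma~\ref{lem:sampling} is an ordered version of the entropy decay inequality of~\cite{CGM} for the uniform matroid. For quasirandom tournaments and their spectral description, see~\cite{CG,KS}.

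We know of no earlier sublinear bound on the drop of a random draw that holds for all matrices.

\section{Preliminaries}
We first fix the notation, which is based on~\cite{CIT}, and then state the earlier results that we use.

\subsection{Definitions}

\begin{definition}[Matrices and draws]
A {\em comparison matrix} on $[N]=\{1,\dots,N\}$ has entries $P_{ij}\in[0,1]$ with $P_{ij}+P_{ji}=1$ for $i\ne j$. We set $P_{ii}=0$. The matrix is {\em deterministic} if all entries are $0$ or $1$. In that case $x\vee y$ denotes the winner of a match between $x$ and $y$, and $x\vee x=x$. A {\em draw} $\sigma$ is an ordering of the players along the leaves, and a {\em random draw} is a uniformly random one. A {\em $k$-round subdraw} is the part of a draw below a node of height $k$.
\end{definition}

\begin{definition}[Drops]
Let $\wp(i,P,\sigma)$ be the probability that $i$ wins the BKT when matches are decided independently according to $P$. An {\em $\eps$-perturbation} of $P$ is a comparison matrix $P'$ with $|P'_{ij}-P_{ij}|\le\eps$ for all $i,j$. Minimizing over these, put
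\[
d_\eps(i,P,\sigma)=\wp(i,P,\sigma)-\min_{P'}\wp(i,P',\sigma),
\qquad
\Delta_\eps(P)=\E_\sigma\sum_{i\in[N]}d_\eps(i,P,\sigma).
\]
The minimizing $P'$ may depend on both $i$ and $\sigma$.
\end{definition}

\begin{definition}[Crucial matches]
Let $P$ be deterministic. A match is {\em crucial} for a subdraw if reversing it, while all other matches follow $P$, changes the winner of that subdraw. Let $c_k$ be the expected number of matches crucial for a given $k$-round subdraw of a random draw, and let $c(P)=c_n$. Note that $c_0=0$ and $1\le c_{k+1}\le 2c_k+1$.
\end{definition}

\begin{definition}[Regularity]
A deterministic matrix is {\em regular} if every player beats exactly half of the others. For even $N$, it is {\em almost regular} if every player beats $N/2$ or $N/2-1$ others. A sequence of deterministic matrices is {\em quasirandom} if the spectral norm of $P-P^{\mathsf T}$ is $o(N)$.
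\end{definition}

Implied constants never depend on $P$, $N$ or $\eps$. The symbols $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ also hide fixed powers of $\log N$. In the proofs we assume that $n$ is large, as bounded $n$ affects only the constants.

\subsection{Previous Results}

\begin{theorem}[\cite{CIT}]\label{thm:cit}
If $P$ is deterministic and a draw $\sigma$ has winner $i$ and $c$ crucial matches, then $d_\eps(i,P,\sigma)/\eps\to c$ as $\eps\to0$. For every $n$ there are $P$ and $\sigma$ with $c=N-1$.
\end{theorem}

The other players have drop $0$, so $\Delta_\eps(P)/\eps\to c(P)$ for deterministic $P$.

\begin{theorem}[\cite{VW}]\label{thm:superking}
Consider a deterministic matrix on $m$ players, where $m$ is a power of two. Suppose that each player who beats $x$ loses to at least $\log_2m$ players whom $x$ beats. Then $x$ wins under some draw.
\end{theorem}

\section{Random Draws: Examples and Questions}

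\subsection{Examples}
If one player beats everyone, only that player's matches are crucial, and $c(P)=n$. A typical matrix behaves very differently.

\begin{proposition}[Polynomially many crucial matches]\label{prop:coin}
The average of $c(P)$ over all deterministic matrices is $2\big((3/2)^n-1\big)$.
\end{proposition}

\begin{proof}
Fix the draw and decide each pair by a fair coin. Reverse one match, and follow the original and the altered tournament towards the root. Suppose that they bring different players $x$ and $y$ to the next match, against $z$. They agree afterwards exactly when $z$ beats both. Neither pair has been examined before, so this has probability $1/4$. Hence each of the $2^j$ matches at depth $j$ is crucial with probability $(3/4)^j$. Now sum over $0\le j<n$.
\end{proof}

\begin{example}
With $128$ players, a draw has between $7$ and $127$ crucial matches. The average in Proposition~\ref{prop:coin} is about $32.2$.
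\end{example}

\subsection{Questions}
For a fixed matrix the argument above fails, because there may be no player who beats both $x$ and $y$. This leads to two questions.

\begin{problem}\label{prob:general}
Is $\Delta_\eps(P)=O(\eps N^\gamma)$ for some $\gamma<1$, uniformly in $P$ and $\eps$?
\end{problem}

\begin{problem}\label{prob:regular}
What are the smallest and the largest growth exponents of $c(P)$ for almost regular $P$?
\end{problem}

\section{The General Bound}
This section answers Problem~\ref{prob:general}.

\begin{theorem}\label{thm:general}
For every comparison matrix $P$ on $N=2^n$ players and every $\eps>0$,
\[
\Delta_\eps(P)=\tilde O\big(\eps\,(9/2)^{n/3}\big)=O(\eps N^{0.724}).
\]
In particular, $c(P)=O(N^{0.724})$ for every deterministic $P$.
\end{theorem}

We first compare a random draw with a model in which the leaves are independent. We then bound the number of crucial matches in that model, and finally pass from crucial matches to the exact drop.

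\subsection{The independent model}\label{sec:model}
Let $P$ be deterministic. Let $\Omega$ be either $[N]$ or $[N+1]$; in the second case, extend $P$ deterministically to the extra player. Let $\mu_0$ be uniform on $\Omega$, and let $\mu_{k+1}$ be the law of $x\vee z$ for independent $x,z\sim\mu_k$.

A {\em pair function} is a symmetric nonnegative function on $\Omega^2$ that vanishes on the diagonal. An example is the indicator $\iota$ of $x\ne y$. Define
\[
(T_k\rho)(x,y)=\E_{z\sim\mu_k}\,\rho(x\vee z,y\vee z),
\qquad \rho_{K,K}=\iota,\qquad \rho_{k,K}=T_k\rho_{k+1,K}.
\]
Thus $\rho_{k,K}(x,y)$ is the probability that $x$ and $y$, placed at a node of height $k$, lead to different winners at height $K$. The counterpart of $c_K$ in this model is
\[
\bar c_K=\sum_{k=0}^{K-1}2^{K-k-1}\,\E_{x,y\sim\mu_k}\,\rho_{k+1,K}(x,y).
\]

Disjoint subdraws of a real draw are dependent. The next lemma shows that the dependence is weak while they are small.

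\begin{lemma}\label{lem:sampling}
Let $X$ and $Y$ be the first $m$ and the next $m$ entries of a random permutation of $[N]$. Let $F$ be an event and $\xi$ a variable with at most $R$ values, both determined by $X$ and by randomness independent of the permutation. Conditionally on $F$, and on average over $\xi$, the relative entropy of the law of $Y$ given $(F,\xi)$ with respect to its unconditional law is at most $\frac{2m}N\ln\frac{R}{\Pr[F]}$.
\end{lemma}

\begin{proof}
First let $R=1$, and condition on $F$. The entries $Y_1,\dots,Y_{N-m}$ that follow $X$ are exchangeable. Let $D_j$ be the relative entropy of $(Y_1,\dots,Y_j)$ with respect to its unconditional law. Then $D_0=0$ and $D_{N-m}\le\ln(1/\Pr[F])$. The chain rule and exchangeability give
\[
D_{j+2}-2D_{j+1}+D_j=I(Y_{j+1};Y_{j+2}\mid Y_1,\dots,Y_j)+\ln\Big(1-\frac1{N-j}\Big).
\]
Given $Y_1,\dots,Y_j$, the next two entries have a common law on $N-j$ points and are always distinct. Two independent samples from that law are distinct with probability at most $1-1/(N-j)$. So the mutual information is at least $-\ln(1-1/(N-j))$, and $D_j$ is convex in $j$. Hence $D_m\le\frac m{N-m}D_{N-m}\le\frac{2m}ND_{N-m}$.

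For general $R$, apply this to each event $F\cap\{\xi=t\}$ and use that the entropy of $\xi$ given $F$ is at most $\ln R$.
\end{proof}

For the rest of the paper, put
\[
L=n-\lceil7\log_2n\rceil,\qquad e_k=\sqrt{n2^k/N},\qquad \delta_k=(n+2)e_{k+1},\qquad \eta=(n+2)/n^3 .
\]
Then $2^{n-L}\le2n^7$, $\eta=o(1)$, and $\delta_{K-1-j}\le\eta\,2^{-j/2}$ for $0\le j<K\le L$.

\begin{lemma}\label{lem:transfer}
For every $K\le L$,
\[
|c_K-\bar c_K|\le\eta\sum_{j=0}^{K-1}2^{j/2}\,(2c_{K-1-j}+1)\,\|\rho_{K-j,K}\|_\infty .
\]
\end{lemma}

\begin{proof}
We use the Hellinger metric $d_H(\pi,\mu)=\big(\sum_x(\sqrt{\pi(x)}-\sqrt{\mu(x)})^2\big)^{1/2}$. It is at least the total variation distance and at most the square root of the relative entropy. It does not increase under maps, and $d_H(\pi^{\otimes2},\mu^{\otimes2})\le\sqrt2\,d_H(\pi,\mu)$.

In a random draw, let $\pi_k$ be the law of the winner of a $k$-round subdraw, and let $J_k$ be the joint law of the winners of two sibling $k$-round subdraws. Lemma~\ref{lem:sampling} with $R=N$ and $\Pr[F]=1$ gives $d_H(J_k,\pi_k^{\otimes2})\le e_{k+1}$. Also $d_H(\pi_0,\mu_0)\le N^{-1/2}\le e_0$. By induction on $k$,
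\begin{equation}\label{eq:hell}
d_H(\pi_k,\mu_k)\le(k+1)e_k,\qquad d_H(J_k,\mu_k^{\otimes2})\le(k+2)e_{k+1}\le\delta_k .
\end{equation}

For a pair function $\rho$, put $\nu_k(\rho)=\E\sum_v\rho(w,w_v)$. Here $v$ runs over the matches of a $k$-round subdraw, $w$ is its winner, and $w_v$ is its winner after $v$ is reversed. Thus $c_k=\nu_k(\iota)$. We claim that
\begin{equation}\label{eq:step}
\big|\nu_{k+1}(\rho)-2\nu_k(T_k\rho)-\E_{x,y\sim\mu_k}\rho(x,y)\big|\le\delta_k(2c_k+1)\|\rho\|_\infty .
\end{equation}
The top match of a $(k+1)$-round subdraw contributes the mean of $\rho$ under $J_k$, which~\eqref{eq:hell} handles. For $k\ge1$, choose a uniformly random match $v$ of the left half. Let $F$ be the event that $v$ is crucial for that half, and let $\xi=(w,w_v)$ be the two winners of that half. If $z$ is the winner of the right half, the matches of the left half contribute
\[
c_k\,\E[\rho(w\vee z,w_v\vee z)\mid F].
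\]
Replacing $z$ by an independent sample from $\mu_k$ turns this into $\nu_k(T_k\rho)$. We have $\Pr[F]\ge1/N$, and $\xi$ has at most $N^2$ values. By Lemma~\ref{lem:sampling} and~\eqref{eq:hell}, the law of $z$ given $(F,\xi)$ is on average within $2e_{k+1}+(k+1)e_k\le\delta_k$ of $\mu_k$ in total variation. The right half is symmetric, which proves~\eqref{eq:step}.

Apply~\eqref{eq:step} to $\rho_{k+1,K}$, multiply by $2^{K-k-1}$, and sum over $k<K$.
\end{proof}

\subsection{Deterministic setting}
Instead of following two competing players upwards, we follow a set of players downwards. For $A\subseteq\Omega$, let $A^z=\{x:x\vee z\in A\}$, and let $\chi_A(x,y)$ indicate that exactly one of $x,y$ is in $A$. Then $T_k\chi_A=\E_{z\sim\mu_k}\chi_{A^z}$.

Let $A_K$ be a uniformly random subset of $\Omega$, and put $A_k=(A_{k+1})^{z_k}$ for independent $z_k\sim\mu_k$. Write $V(t)=t(1-t)$. Since $\iota=2\E\chi_{A_K}$, we have, for any distribution $\mu$,
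\begin{equation}\label{eq:sets}
\rho_{k,K}=2\,\E\chi_{A_k},\qquad \E_{x,y\sim\mu}\,\rho_{k,K}(x,y)=4\,\E V(\mu(A_k)).
\end{equation}
The main step is to show that the measure of these sets is driven towards $0$ or $1$, whatever the matrix.

\begin{lemma}\label{lem:contract}
Let $A\subseteq\Omega$, $p=\mu_k(A)$, $p'=\mu_{k+1}(A)$ and $p_z=\mu_k(A^z)$, where $z\sim\mu_k$. With $\lambda=(9/16)^{1/3}$,
\begin{enumerate}
\item[(i)] $V(p)\le V(p')^{1/2}$;
\item[(ii)] $\E V(p_z)^{2/3}\le\lambda V(p')^{2/3}$;
\item[(iii)] $\E V(p_z)^{1/2}\le2^{-1/2}V(p')^{1/2}+\sqrt2\,V(p')^{2/3}$.
\end{enumerate}
\end{lemma}

\begin{proof}
All terms vanish if $p\in\{0,1\}$, so assume otherwise and put $q=1-p$. Let $\beta$ be the probability that a sample from $\mu_k$ conditioned on $A$ beats an independent sample conditioned on the complement. With $\bar\beta=1-\beta$,
\[
p'=p^2+2\beta pq,\qquad 1-p'=q^2+2\bar\beta pq,
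\]
which gives (i). Moreover, $\E[p_z\mid z\notin A]=\beta p$ and $\E[1-p_z\mid z\in A]=\bar\beta q$. For $0<\gamma\le1$ the function $V^\gamma$ is concave and symmetric about $1/2$, so
\begin{equation}\label{eq:jensen}
\E V(p_z)^\gamma\le qV(\beta p)^\gamma+pV(\bar\beta q)^\gamma .
\end{equation}

(ii) We have $V(\beta p)=pa$, $V(\bar\beta q)=qb$ and $V(p')=pqD$, where
\begin{gather*}
a=q\beta^2+\beta\bar\beta,\qquad b=p\bar\beta^2+\beta\bar\beta,\\
D=q(1+q)\beta^2+p(1+p)\bar\beta^2+2(1+pq)\beta\bar\beta .
\end{gather*}
By~\eqref{eq:jensen}, it suffices to show that $(q^{1/3}a^{2/3}+p^{1/3}b^{2/3})^3\le\frac9{16}D^2$. Put
\[
h=2\sqrt{pq}\in(0,1],\qquad t=\tfrac5{12}(1+h),\qquad\omega_1=t+q,\qquad\omega_2=t+p .
\]
H\"older's inequality gives
\[
(q^{1/3}a^{2/3}+p^{1/3}b^{2/3})^3\le\Big(\frac q{\omega_1^2}+\frac p{\omega_2^2}\Big)(\omega_1a+\omega_2b)^2 .
\]
The second factor is at most $D^2$. Indeed, $q\beta^2+p\bar\beta^2\ge h\beta\bar\beta$ and $t<1$, so
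\begin{align*}
D-\omega_1a-\omega_2b&=(1-t)(q\beta^2+p\bar\beta^2)+(1-2t+h^2/2)\beta\bar\beta\\
&\ge\tfrac1{12}(1-h)(2-h)\beta\bar\beta\ge0 .
\end{align*}
For the first factor, let $G=\omega_1\omega_2=(85+110h+61h^2)/144$. Then $q\omega_2^2+p\omega_1^2=G-(1-h^2)t$, and expanding gives
\[
\tfrac9{16}G^2-G+(1-h^2)t=\frac{(1-h)(825+6725h-1781h^2-3721h^3)}{36864}\ge0 .
\]
So the first factor is at most $9/16$.

(iii) After complementing $A$ if necessary, assume $p'\le1/2$. Then $p'\le2V(p')$, and using (i) we get
\begin{align*}
q^2V(\beta p)&=\beta pq\cdot q(q+\bar\beta p)\le\tfrac12p'(1-p'),\\
p^2V(\bar\beta q)&=\bar\beta pq\cdot p(p+\beta q)\le pq\,p'\le2V(p')^{3/2}\le 2V(p')^{4/3}.
\end{align*}
Take square roots and apply~\eqref{eq:jensen}.
\end{proof}

\begin{lemma}\label{lem:det}
There is an absolute constant $C$ such that $c_K\le C(9/2)^{K/3}$ for every deterministic $P$ and every $K\le L$.
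\end{lemma}

\begin{proof}
Take $\Omega=[N]$ and write $V_k=V(\mu_k(A_k))$. Part (ii) gives $\E V_{K-j}^{2/3}\le\lambda^j$. Since $13/\sqrt2+\sqrt2\le13\lambda$, part (iii) gives $\E V_{K-j}^{1/2}\le13\lambda^j$ by induction. By~\eqref{eq:sets} and part (i),
\[
\E_{x,y\sim\mu_k}\rho_{k+1,K}(x,y)=4\,\E V(\mu_k(A_{k+1}))\le4\,\E V_{k+1}^{1/2}\le52\lambda^{K-k-1}.
\]
Hence $\bar c_K\le80\Lambda^K$, where $\Lambda=2\lambda=(9/2)^{1/3}>\sqrt2$. If $c_k\le160\Lambda^k$ for all $k<K$, then Lemma~\ref{lem:transfer} gives
\[
|c_K-\bar c_K|\le O(\eta)\,\Lambda^K\sum_{j\ge0}(\sqrt2/\Lambda)^j=O(\eta)\,\Lambda^K .
\]
So $c_K\le160\Lambda^K$, and the lemma follows by induction.
\end{proof}

\subsection{Probabilistic setting}
We now allow many upsets at once. Let $\eps<1/2$ and fix a deterministic matrix $Q$. Take a random draw and {\em mark} each internal node independently with probability $2\eps$. Unmarked matches follow $Q$, while marked matches may go either way. A node is {\em settled} if its winner is the same for all outcomes of the marked matches. Let $\theta_k$ be the probability that a node of height $k$ is unsettled.

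\begin{lemma}\label{lem:marks}
Fix constants $C\ge1$ and $\Lambda>\sqrt2$. If $Q$ satisfies $c_K\le C\Lambda^K$ for all $K\le L$, then $\theta_n=O(\eps n^7\Lambda^n)$.
\end{lemma}

\begin{proof}
Since $\theta_n\le2^{n-L}(\theta_L+2\eps)$, it suffices to prove $\theta_L=O(\eps\Lambda^L)$. If there is only one mark, it must be crucial to unsettle the root. So $\theta_L\le2\eps c_L+(2\eps N)^2$, which suffices for $\eps<N^{-2}$. Assume from now on that $\eps\ge N^{-2}$.

A node has a {\em collision} if both children are unsettled, or if it is marked and some child is unsettled. Suppose that a subdraw has an unsettled root and no collision. Walk down through unsettled nodes to a node $v$ whose children are both settled. Then $v$ is marked. Every node above $v$ on this path is unmarked, and its other child is settled. Hence the winner at the root depends only on the outcome at $v$, and $v$ is crucial for $Q$.

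Consider a node of height $k+1\geq2$; nodes of height $1$ have no collisions. We have $\theta_k\ge2\eps\ge N^{-2}$. Apply Lemma~\ref{lem:sampling} with $R=1$ to the event that the left child is unsettled. It shows that both children are unsettled with probability at most $\theta_k(\theta_k+\delta_k)$. The other kind of collision has probability at most $4\eps\theta_k\le2\theta_k^2$. Therefore, for $K\le L$,
\[
\theta_K\le2\eps c_K+\sum_{j=0}^{K-1}\big(3\cdot2^j\theta_{K-1-j}^2+\eta\,2^{j/2}\theta_{K-1-j}\big).
\]
Put $t_k=4C\eps\Lambda^k$. If $\theta_k\le t_k$ for all $k<K$, then $\Lambda>\sqrt2$ gives
\[
\theta_K\le t_K\big(\tfrac12+O(t_K)+O(\eta)\big).
\]
So $\theta_L\le t_L$ by induction, provided that $t_L$ is below a suitable positive constant. Otherwise $\theta_L\le1=O(t_L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Since $\Delta_\eps(P)\le1$, we may assume $\eps<1/2$. For $i\neq j$, let $\tilde P_{ij}$ be the point of $[0,1]$ nearest to $(P_{ij}-\eps)/(1-2\eps)$. Then $\tilde P$ is a comparison matrix. Every $\eps$-perturbation satisfies $P'\ge(1-2\eps)\tilde P$ entrywise, so $P'=(1-2\eps)\tilde P+2\eps P''$ for some comparison matrix $P''$.

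Sample a deterministic matrix $Q$ by deciding all pairs independently according to $\tilde P$, and mark nodes as above. For a fixed draw, each pair of players can meet at only one node. So deciding unmarked matches by $Q$ and marked matches by $P''$ simulates the BKT with matrix $P'$. Thus, for every $P'$, the number $\wp(i,P',\sigma)$ is at least the probability that the root is settled with winner $i$. The latter does not depend on $P'$. Summing over $i$ and averaging over $\sigma$ gives
\begin{equation}\label{eq:drop}
\Delta_\eps(P)\le\E_Q\,\theta_n .
\end{equation}
Now apply Lemmas~\ref{lem:det} and~\ref{lem:marks}, and note that $\frac13\log_2\frac92<0.724$.
\end{proof}

\subsection{Consequences}

\begin{corollary}\label{cor:most}
Let $P$ be any comparison matrix and let $\eps,\delta>0$. For all but a $\delta$ fraction of the draws, every $\eps$-perturbation changes the distribution of the winner by $O(\eps N^{0.724}/\delta)$ in total variation.
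\end{corollary}

\begin{proof}
The total variation distance is the sum of the decreases in the winning probabilities, so it is at most $\sum_id_\eps(i,P,\sigma)$. Apply Markov's inequality.
\end{proof}

\section{Almost Regular Tournaments}
This section answers Problem~\ref{prob:regular}.

\begin{theorem}\label{thm:regular}
The following hold for almost regular deterministic matrices on $N=2^n$ players.
\begin{enumerate}
\item[(a)] $c(P)=\tilde\Omega(N^{\log_2(4/3)})$ and $c(P)=\tilde O(N^{\log_2(3/2)})$. Moreover, for every $\eps>0$ we have $\Delta_\eps(P)=\tilde O(\eps N^{\log_2(3/2)})$.
\item[(b)] Up to polylogarithmic factors, the upper bound on $c(P)$ is attained for every $n$, and the lower bound for every odd $n$.
\item[(c)] A sequence of such matrices satisfies $c(P)=N^{\log_2(3/2)+o(1)}$ if and only if it is quasirandom.
\end{enumerate}
\end{theorem}

Add a player who beats exactly the players with $N/2$ wins. This makes the matrix on $\Omega=[N+1]$ regular, so every $\mu_k$ is the uniform distribution $\mu$. We write
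\[
T=T_k,\qquad\rho_j=T^j\iota,\qquad r_j=\E_{x,y\sim\mu}\,\rho_j(x,y).
\]
Let $s(x,y)=P_{xy}-P_{yx}$, and let $(Sf)(x)=\E_y\,s(x,y)f(y)$. The operator $S$ on $L^2(\mu)$ is skew-symmetric and sends constants to $0$. Its norm $\|S\|$ differs from $\|P-P^{\mathsf T}\|/N$ by $O(N^{-1/2})$, so quasirandomness means $\|S\|\to0$.

\subsection{Rates in the independent model}

\begin{lemma}\label{lem:rates}
For every $j\geq0$,
\[
\max\Big\{\frac23,\ \frac{3-\|S\|^2}4\Big\}\le\frac{r_{j+1}}{r_j}\le\frac34
\qquad\text{and}\qquad\|\rho_j\|_\infty\le60r_j .
\]
\end{lemma}

\begin{proof}
Let $A\subseteq\Omega$ have measure $p$ and complement $B$, and put $g=S1_A=-S1_B$. Considering $z\in A$ and $z\in B$ separately gives
\[
\mu(A^z)=\tfrac12\big(p+1_A(z)-g(z)\big).
\]
As $g$ is orthogonal to $1$ and to $1_A$, this variable has mean $p$ and variance $\frac14(V(p)+\|g\|_2^2)$. Hence
\begin{equation}\label{eq:exact}
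\E_zV(\mu(A^z))=\tfrac34V(p)-\tfrac14\|g\|_2^2 .
\end{equation}
Since $g=S(1_A-p)$, we have $\|g\|_2^2\le\|S\|^2V(p)$.

We also claim that $\|g\|_2^2\le V(p)/3$. For $u,v,w\in[-1,1]$ we have $1+uv+vw+wu\ge0$, because the expression is multilinear and is nonnegative at the corners. Put $\tau=1_A-1_B$, so that $S\tau=2g$, and substitute
\[
u=s(y,x),\qquad v=\tau(z)s(z,y),\qquad w=\tau(z)s(z,x).
\]
Multiplying by $1_A(x)1_B(y)$ and averaging over $x,y,z$ gives
\[
V(p)-2\,\E[1_Bg^2]-\E[g^2]-2\,\E[1_Ag^2]\ge0,
\]
which is the claim. The bounds on $r_{j+1}/r_j$ now follow from~\eqref{eq:sets} and~\eqref{eq:exact}.

Next, let $\bar\rho_j(x)=\E_y\rho_j(x,y)$. By~\eqref{eq:sets}, $\rho_j$ satisfies the triangle inequality, so $\rho_j(x,y)\le\bar\rho_j(x)+\bar\rho_j(y)$. For uniform $y$ and $z$, the player $y\vee z$ is uniform, and $\Pr_z[x\vee z=x]\le3/5$. Thus
\[
\bar\rho_{j+1}(x)\le\E_z\,\bar\rho_j(x\vee z)+r_j\le\tfrac35\bar\rho_j(x)+2r_j .
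\]
Since $r_{j+1}\ge\frac23r_j$, induction gives $\bar\rho_j\le30r_j$.
\end{proof}

The rate $3/4$ can persist only if $\|S\|$ is small. Put $u_j=(4/3)^jr_j$, which is nonincreasing in $j$.

\begin{lemma}\label{lem:quasi}
If $u_{j+\ell}\ge u_j/2$ for some $j$ and some $1\le\ell\le N$, then $\|S\|^4=O(1/\ell)$.
\end{lemma}

\begin{proof}
Let $f=\frac1{\ell u_j}\sum_{i=j}^{j+\ell-1}(4/3)^i\rho_i$. By the hypothesis and Lemma~\ref{lem:rates}, $\E f\ge1/2$ and $0\le f\le60$. Telescoping gives $\|Tf-\frac34f\|_\infty=O(1/\ell)$.

Let $\phi(x,y)=\E_z\,s(x,z)s(y,z)$. Then $|\phi|\le1$ and $\E_y\phi(x,y)=0$. Also $\E\phi^2\ge\|S\|^4$, as $\E\phi^2$ is the sum of the fourth powers of the singular values of $S$. By regularity, for all signs $a,b\in\{-1,1\}$,
\begin{equation}\label{eq:cells}
\Pr_z[s(x,z)=a,\ s(y,z)=b]=\tfrac14\big(1+ab\,\phi(x,y)\big)+O(1/N).
\end{equation}
Up to $O(1/N)$, it follows that $T\iota=(3-\phi)/4$ off the diagonal and that $\E[T(f^2)]=\E[f^2(3+\phi)/4]$. In the second identity, the case where $z$ loses to both $x$ and $y$ gives $\E[f^2(1+\phi)/4]$, and the two cases where $z$ beats exactly one of them give $\E f^2/4$ each. Therefore
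\begin{align*}
\mathcal E&:=\E\big[(f(x\vee z,y\vee z)-f(x,y))^2;\ x\vee z\ne y\vee z\big]\\
&=\E[T(f^2)]-2\,\E[f\,Tf]+\E[f^2\,T\iota]\\
&=2\,\E\big[f\,(\tfrac34f-Tf)\big]+O(1/N)=O(1/\ell).
\end{align*}
Cauchy--Schwarz gives $\E(Tf-f\,T\iota)^2\le\mathcal E$, and hence $\E(f\phi)^2=O(1/\ell)$.

We now show that $f$ is nearly constant. Write $x\to y$ if $x$ beats $y$, and let $\psi(x)$ be the mean of $f(x,y)$ over those $y$ with $x\to y$. A triple with $x\to y$ and $x\to z\to y$ contributes $(f(x,z)-f(x,y))^2$ to $\mathcal E$. Any two distinct players beaten by $x$ occur in such a triple, so
\[
\E\big[(f(x,y)-\psi(x))^2;\ x\to y\big]=O(1/\ell).
\]
A triple with $x\to y\to z\to x$ contributes $(f(y,z)-f(x,y))^2$. Together with the last display and~\eqref{eq:cells}, this gives
\[
\E\big[(\psi(x)-\psi(y))^2(1-\phi(x,y))\big]=O(1/\ell).
\]
The left side equals $2\Var\psi+2\|S\psi\|_2^2$. So $\Var\psi=O(1/\ell)$, and hence $\Var f=O(1/\ell)$. Finally,
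$\frac12\|\phi\|_2\le\|f\phi\|_2+\|f-\E f\|_2=O(\ell^{-1/2})$.
\end{proof}

\subsection{The last rounds}
Lemma~\ref{lem:transfer} covers only the first $L$ rounds. For a lower bound, we must show that the remaining rounds do not erase the crucial matches of the earlier ones.

For a set $U$ of $m$ players, let $a_U(x)=\frac1m\sum_{y\in U}s(x,y)$ for $x\in U$. Norms and inner products of functions on $U$ refer to the uniform distribution on $U$. Call $U$ {\em flat} if
\[
\|a_U\|_2\le m^{-1/3}\qquad\text{and}\qquad\|a_U\|_\infty\le4m^{-1/3}.
\]

\begin{lemma}\label{lem:flat}
There are constants $m_0$ and $\kappa>0$ such that the following hold for every flat set $U$ whose size $m\ge m_0$ is a power of two.
\begin{enumerate}
\item[(i)] The winners of a uniformly random pairing of $U$ form a flat set with probability at least $1-\exp(-m^{1/6})$.
\item[(ii)] Every player of $U$ wins a random draw of $U$ with probability at least $\kappa/m$.
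\end{enumerate}
\end{lemma}

\begin{proof}
We take $m_0$ to be a sufficiently large power of two.

(i) Let $a=a_U$ and $b=a+S_Ua$, where $S_U$ is defined like $S$ but on $U$. The operator $S_U$ is skew-symmetric, so its nonzero singular values come in equal pairs. Their squares sum to at most $1$, so $\|S_U\|^2\le1/2$. Hence
\[
\|b\|_2^2=\|a\|_2^2+\|S_Ua\|_2^2\le\tfrac32m^{-2/3},\qquad\|b\|_\infty\le\|a\|_\infty+\|a\|_2\le5m^{-1/3}.
\]
Player $y$ belongs to the set $U'$ of winners with probability $\frac12(1+\frac m{m-1}a(y))$. So for $f\colon U\to[-1,1]$, the average of $f$ over $U'$ has expectation $\langle f,1+a\rangle+O(1/m)$. Exchanging two players in the pairing changes this average by at most $8/m$. By Azuma's inequality for random permutations, the average is within $m^{-2/5}$ of $\langle f,1+a\rangle$, except with probability $2\exp(-\Omega(m^{1/5}))$.

Apply this to the $m$ functions $s(x,\cdot)$ and to $m^{2/3}b^2/25$. With the required probability, $|a_{U'}-b|\le m^{-2/5}$ on $U'$, and the average of $b^2$ over $U'$ is at most $(\frac32+o(1))m^{-2/3}$. Since $\sqrt{3/2}<2^{1/3}$ and $5<4\cdot2^{1/3}$, the set $U'$ is flat.

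(ii) First let $m=m_0$. We construct one draw won by a given player $x$. Every player has at least $0.49m$ wins and at least $0.49m$ losses in $U$. Let $A$ be the set of players whom $x$ beats, and let $B$ be the set of players who beat $x$. Let $B_0$ consist of the players in $B$ who lose to fewer than $0.05m$ players of $A$. Each of them loses to at least $0.44m$ players of $B$, and so beats at most $0.07m$ players of $B$. Counting wins within $B_0$ gives $|B_0|\le0.14m+1$.

Choose $A_0\subseteq A$ with $|A_0|\le0.01m$ such that every player in $B\setminus B_0$ loses to at least $\log_2m$ players of $A_0$. By Chernoff's bound, keeping each player of $A$ with probability $0.01$ is likely to produce such a set.

In the first round, give each player of $\{x\}\cup A_0$ an opponent whom they beat, and each player of $B_0$ an opponent who beats them. The opponents can be chosen greedily outside $\{x\}\cup A_0\cup B_0$, because at most $0.32m$ players are ever unavailable. Pair the other players arbitrarily. Among the survivors, $x$ satisfies the condition of Theorem~\ref{thm:superking}. So $x$ wins a random draw with probability at least $1/m_0!$.

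For $m>m_0$, part (i) shows that $x$ survives one round into a flat set with probability at least $\frac12(1-8m^{-1/3})$. Given the survivors, their order is again uniform. The product of $1-8m^{-1/3}$ over all powers of two $m>m_0$ is positive, and (ii) follows.
\end{proof}

\begin{lemma}\label{lem:finite}
If $P$ is almost regular, then $c_K=\Theta(2^Kr_K)$ for $1\le K\le L$, and $c(P)=\tilde\Theta(2^Lr_L)$.
\end{lemma}

\begin{proof}
We have $\bar c_K=\sum_{j<K}2^jr_j$. By Lemma~\ref{lem:rates}, $\bar c_K=\Theta(2^Kr_K)$ for $K\geq1$, and $\bar c_{k+1}\ge\frac43\bar c_k+\frac12$. Suppose that $c_k\le2\bar c_k$ for all $k<K$. Then
\[
2c_{K-1-j}+1\le3\bar c_{K-j}\le3(3/4)^j\bar c_K .
\]
Also $\|\rho_j\|_\infty\le60(3/4)^j$. Since $\sqrt2\,(3/4)^2<1$, Lemma~\ref{lem:transfer} gives $|c_K-\bar c_K|=O(\eta)\bar c_K$. This proves the first statement by induction.

For the second, $c(P)\le2^{n-L}(c_L+1)=\tilde O(c_L)$. Conversely, let $U$ be the set of survivors after $L$ rounds, so that $|U|\ge n^7$. The set $[N]$ is flat. By Lemma~\ref{lem:flat}(i), $U$ fails to be flat with probability at most $n\exp(-n^{7/6})=o(1/N)$.

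Condition on the $L$-round subdraws but not on their order. If $U$ is flat, each of them contains the overall winner with probability at least $\kappa/|U|$. A match that is crucial for the winner's subdraw is crucial for the whole draw. Summing over the $|U|$ subdraws gives
\[
c(P)\ge\kappa\big(c_L-N\Pr[U\text{ is not flat}]\big)\ge\kappa c_L/2 .\qedhere
\]
\end{proof}

\subsection{The extremal tournaments}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
(a) Lemma~\ref{lem:rates} gives $\frac12(2/3)^j\le r_j\le(3/4)^j$. The bounds on $c(P)$ follow from Lemma~\ref{lem:finite}, as $n-L=O(\log n)$. The same lemma gives $c_K=O((3/2)^K)$ for $K\le L$. For deterministic $P$, the matrix $Q$ in~\eqref{eq:drop} equals $P$. So Lemma~\ref{lem:marks} with $\Lambda=3/2$ bounds $\Delta_\eps(P)$.

(b) It suffices to construct regular matrices on $N+1$ players and delete one player.

For the upper exponent, identify $\Omega$ with $\mathbb Z_{N+1}$ and let $s(x,y)=\zeta_{y-x}$. Here $\zeta_1,\dots,\zeta_{N/2}$ are independent random signs, $\zeta_0=0$ and $\zeta_{-t}=-\zeta_t$. This matrix is regular. The singular values of $S$ are
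\[
\frac2{N+1}\Big|\sum_{t=1}^{N/2}\zeta_t\sin\frac{2\pi kt}{N+1}\Big|,\qquad k\in\mathbb Z_{N+1}.
\]
By Hoeffding's inequality and a union bound, some choice of signs has $\|S\|^2=O((\log N)/N)$. Lemma~\ref{lem:rates} then gives $r_L=\Omega((3/4)^L)$, and Lemma~\ref{lem:finite} applies.

For the lower exponent, let $n$ be odd, so that $(N+1)/3$ is an odd integer. Split $\Omega$ into three equal classes that beat one another cyclically, and make each class regular. Consider one step $(x,y)\mapsto(x\vee z,y\vee z)$ with uniform $z$. If $x$ and $y$ are in different classes, the new players are in different classes with probability exactly $2/3$. If $x$ and $y$ share a class, then so do the new players, and they coincide with probability at least $1/3$. Summing over the step at which the classes first agree gives
\[
r_j\le(2/3)^j+\tfrac j3(2/3)^{j-1}.
\]
Hence $c(P)=\tilde O((4/3)^n)$ by Lemma~\ref{lem:finite}.

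(c) If $\|S\|\to0$, then $r_L=(3/4-o(1))^L$ by Lemma~\ref{lem:rates}. Otherwise $\|S\|$ is bounded away from $0$ along a subsequence. Along it, Lemma~\ref{lem:quasi} gives a constant $\ell$ such that $u_{j+\ell}<u_j/2$ for all $j$. Then $r_L\le2\cdot2^{-L/\ell}(3/4)^L$. In both cases Lemma~\ref{lem:finite} completes the proof.
\end{proof}

\section{Conclusion}
We examined the drop of a draw chosen by lot. For every comparison matrix, the expected total drop is $O(\eps N^{0.724})$, so the linear sensitivity found in~\cite{CIT} is confined to rare draws. For almost regular deterministic matrices, the extreme exponents of the expected number of crucial matches are $\log_2(4/3)$ and $\log_2(3/2)$, and the latter characterizes quasirandomness. Three questions remain open:
(a)~the best exponent for arbitrary matrices, which we have only located between $\log_2\frac32$ and $\frac13\log_2\frac92$, and which we conjecture to be $\log_2\frac32$;
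(b)~whether the polylogarithmic factors in Theorem~\ref{thm:regular} are needed; and
(c)~what happens when seeded players are placed first and only the others are drawn at random.

\begin{thebibliography}{99}

\bibitem{Boppana} R.~B. Boppana. Amplification of probabilistic Boolean formulas. In {\em FOCS}, 1985.

\bibitem{CIT} K.~Chatterjee, R.~Ibsen-Jensen, and J.~Tkadlec. Robust draws in balanced knockout tournaments. In {\em IJCAI}, pages 172--179, 2016. arXiv:1604.05090.

\bibitem{CG} F.~R.~K. Chung and R.~L. Graham. Quasi-random tournaments. {\em Journal of Graph Theory}, 15, 1991.

\bibitem{CGM} M.~Cryan, H.~Guo, and G.~Mousa. Modified log-Sobolev inequalities for strongly log-concave distributions. {\em Annals of Probability}, 49, 2021. arXiv:1903.06081.

\bibitem{EMZ} K.~Efremenko, H.~Molter, and M.~Zehavi. Tournament robustness via redundancy. arXiv:2506.03701, 2025.

\bibitem{FPS} F.~Fischer, A.~D. Procaccia, and A.~Samorodnitsky. A new perspective on implementation by voting trees. {\em Random Structures \& Algorithms}, 39, 2011.

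\bibitem{HAU} S.~H. Hassani, K.~Alishahi, and R.~Urbanke. Finite-length scaling for polar codes. {\em IEEE Transactions on Information Theory}, 60, 2014.

\bibitem{Hulett} R.~Hulett. Single-elimination brackets fail to approximate Copeland winner. In {\em APPROX/RANDOM}, 2019.

\bibitem{KS} S.~Kalyanasundaram and A.~Shapira. A note on even cycles and quasirandom tournaments. {\em Journal of Graph Theory}, 73, 2013.

\bibitem{MP} B.~Morris and Y.~Peres. Evolving sets, mixing and heat kernel bounds. {\em Probability Theory and Related Fields}, 133, 2005.

\bibitem{SSW} J.~Schneider, A.~Schvartzman, and S.~M. Weinberg. Condorcet-consistent and approximately strategyproof tournament rules. In {\em ITCS}, 2017.

\bibitem{VW} V.~Vassilevska Williams. Fixing a tournament. In {\em AAAI}, 2010.

\end{thebibliography}

\end{document}
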